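# A Short Proof of the Local Loss Bound for Distributed Learning in Fog Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-aware distributed learning, introduced by Wang, Ruan, Tu, Wagle, Brinton, and Joe-Wong, rests on a bound for the loss of every device's model at every time. The existing proof imports several lemmas, telescopes reciprocals of optimality gaps, and assumes a monotonicity property that can fail. We give a short, self-contained proof that compares the device with a single run of centralized gradient descent, started from a suitably chosen earlier aggregation. It needs no monotonicity assumption, and it yields a stronger bound that is polynomial rather than exponential in the aggregation period. The printed theorem omits a Lipschitz factor that appears in its own proof. We restore this factor and show by example that the statement is false without it.

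## I. Introduction

Sensors, vehicles, and phones in a fog network can train a shared model by taking gradient steps on their own data and periodically averaging the results [3]. Between aggregations, each device must rely on its local model. Deciding where data should be processed therefore calls for a guarantee on the *current* model at *each* device.

Theorem 1 of [1] provides this guarantee, and the error costs in that paper's offloading optimization are derived from it. The bound resembles the classical $1/t$ rate of gradient descent, plus a penalty for heterogeneous data. This suggests a question: *Can the bound be obtained directly from the classical rate?* We show that it can.

### A. Restarting Centralized Training

Imagine that training becomes centralized $m$ steps before time $t$. The resulting model has optimality gap $O(1/m)$. Gradient steps never increase distances, so each aggregation we have replaced moves that model by at most a fixed amount. The gap is thus bounded by one term proportional to $1/m$ and another proportional to $m$. The proof consists of choosing $m$.

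### B. Outline and Summary of Contributions

Section II reviews earlier work, and Section III states the model and the theorem. Our contributions are as follows.

**Proving the local loss bound** (Sections IV-A to IV-C). One drift lemma and one restart give a polynomial bound (Theorem 2). The bound of [1] (Theorem 1) follows by the binomial theorem. The only other inputs are three textbook facts, proved in the Appendix.

**Computing the value of offloading** (Section IV-D). As a separate supplement, we shorten the proof of the cost savings formula highlighted in the abstract of [1].

**Checking the statement** (Section V). A two-device example shows that the restored factor is necessary and that the monotonicity assumed in [1] can fail.

## II. Related Work

We discuss (i) convergence proofs for federated learning and (ii) the sources of the techniques we use.

### A. Distributed and Federated Learning

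The only earlier proof of the local loss bound that we know is that of [1], which adapts the analysis of Wang, Tuor, et al. [2]. It has four stages:

1. Bound the local and aggregate drift from centralized training [2, Lemma 3 and Theorem 1].
2. Assuming the gaps exceed a threshold $\epsilon$, estimate how their reciprocals change within periods and across aggregations, and telescope [2, proof of Lemma 2].
3. Add a reciprocal estimate for the local model.
4. Solve a fixed-point equation for $\epsilon$, and treat separately the case in which an earlier gap is below it.

The last stage assumes that the centralized losses at the ends of successive periods are nonincreasing, which is not a hypothesis of the theorem. In [2], this issue is avoided by bounding only the best aggregate.

We keep the comparison with centralized training from stage 1 and prove the drift estimates we need. A single application of the classical rate replaces stages 2–4.

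Other analyses of local gradient methods [4], [5] bound the loss of an average of iterates, and so do not give this theorem. Rates under second-order heterogeneity appear in [6]. Exponential one-period drift bounds like those of [2] are derived without convexity in [7, Proposition 5.4].

### B. Stability and Restart Arguments

Nonexpansiveness of gradient steps is a standard way to make errors accumulate only linearly [8], and the first estimate of Lemma 1 is of this kind. Averaged operators are applied to federated learning in [9]. Transporting local errors along exact trajectories is the "Lady Windermere's fan" argument of numerical analysis [10]. Restricting attention to a final window of iterations is familiar from last-iterate bounds [11] and privacy analysis [12]. Our contribution is to combine these ideas so that they give the bound of [1] with its constants, for every $\eta\le1/\beta$.

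## III. Model and Problem Formulation

### A. Machine Learning Model

We use the setting of [2], on which the proof in [1] relies. Device $i$ has a loss $L_i:\mathbb R^d\to\mathbb R$ and an aggregation weight $p_i\ge0$, with $\sum_i p_i=1$. Each $L_i$ is convex, $\rho$-Lipschitz, and $\beta$-smooth (its gradient is $\beta$-Lipschitz). The global loss $L=\sum_i p_iL_i$ inherits these properties. Let $w^\star$ minimize $L$, and write $L^\star=L(w^\star)$. Heterogeneity is measured by constants

$$
\delta_i\ge\sup_w\|\nabla L_i(w)-\nabla L(w)\|,\qquad \delta=\sum_i p_i\delta_i .
$$

For a step size $0<\eta\le1/\beta$, the local and centralized update maps are

$$
U_i=I-\eta\nabla L_i,\qquad U=I-\eta\nabla L=\sum_i p_iU_i .
$$

Powers of these maps denote composition. The devices start from a common point $w(0)$ and synchronize every $\tau\ge1$ steps, so the aggregates satisfy

$$
w(k+1)=\sum_i p_iU_i^\tau w(k).
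$$

Fix a time $t\ge1$ and write $t=K\tau+s$ with $0\le s<\tau$. The model at device $i$ is $w_i(t)=U_i^s w(K)$.

Let $R>0$ satisfy $\|w(k)-w^\star\|\le R$ for $0\le k\le K$, and put $\omega=1/R^2$. This covers the choice $\omega=\min_k\|w(k)-w^\star\|^{-2}$ made in [1]. Finally, define

$$
g_i(x)=\frac{\delta_i}{\beta}\big((1+\eta\beta)^x-1\big),\qquad
h(x)=\frac{\delta}{\beta}\big((1+\eta\beta)^x-1\big)-\eta\delta x .
$$

### B. The Local Loss Bound

**Theorem 1** (Local loss bound [1]). *Let $A=\big(t\omega\eta(1-\eta\beta/2)\big)^{-1}$. For every device $i$,*

$$
L(w_i(t))-L^\star\le\epsilon_0+\rho\,g_i(s), \tag{1}
$$

*where*

$$
\epsilon_0=\frac A2+\sqrt{\frac{A^2}{4}+A\rho\big(Kh(\tau)+g_i(s)\big)} . \tag{2}
$$

This $\epsilon_0$ is exactly the one defined in the proof in [1], namely the positive root of

$$
\epsilon=\Big(A^{-1}-\frac{\rho}{\epsilon^2}\big(Kh(\tau)+g_i(s)\big)\Big)^{-1}.
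$$

The statement printed in [1] drops the factor $\rho$ under the square root. For $\rho\le1$, the printed version follows from (2). In general it is false (Section V). The further hypothesis in [1] that the final gap is at least $\epsilon$ will not be needed.

### C. Properties of Gradient Descent

We use three classical facts [13]–[15].

**(P1)** The maps $N_i=I-\frac2\beta\nabla L_i$ are nonexpansive, i.e., 1-Lipschitz. Hence so are the convex combinations

$$
U_i=\Big(1-\frac{\eta\beta}{2}\Big)I+\frac{\eta\beta}{2}N_i \tag{3}
$$

and $U=\sum_i p_iU_i$.

**(P2)** For every $x$, $\;L(x)-L^\star\le\frac\beta2\|x-w^\star\|^2$.

**(P3)** For every $x$ and $m\ge1$, $\;L(U^mx)-L^\star\le\|x-w^\star\|^2/(2\eta m)$.

## IV. Model Analysis

We first bound the drift within one period (Section IV-A). We then restart centralized training (Section IV-B) and compare constants (Section IV-C). Throughout,

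$$
\Delta=\frac{\eta^2\beta\delta}{2}\binom{\tau}{2}.
$$

### A. Bounding the Drift

**Lemma 1** (Drift within a period). *For every $x$ and $j\ge0$,*

$$
\|U_i^jx-U^jx\|\le\eta\delta_i j,
\qquad
\Big\|\sum_i p_iU_i^\tau x-U^\tau x\Big\|\le\Delta .
$$

*Proof.* Write $x_{i,j}=U_i^jx$ and $v_j=U^jx$. By (P1),

$$
\|x_{i,j+1}-v_{j+1}\|\le\|U_ix_{i,j}-U_iv_j\|+\|U_iv_j-Uv_j\|\le\|x_{i,j}-v_j\|+\eta\delta_i ,
$$

which gives the first estimate.

Next let $e_j=\sum_i p_ix_{i,j}-v_j$, so that $e_0=0$. By $U=\sum_i p_iU_i$ and (3),

$$
e_{j+1}=\Big(1-\frac{\eta\beta}2\Big)e_j+\frac{\eta\beta}2\sum_i p_i\,(N_ix_{i,j}-N_iv_j).
$$

By (P1) and the first estimate, $\|e_{j+1}\|\le\|e_j\|+\frac{\eta\beta}{2}\,\eta\delta j$. Summing over $0\le j<\tau$ gives the second estimate. ∎

Each aggregate $w(k+1)$ therefore lies within $\Delta$ of $U^\tau w(k)$. Using (3) in place of smoothness alone saves a factor of two in $\Delta$, which is what lets us reach the constants in (2).

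### B. Choosing the Restart Time

**Theorem 2** (Polynomial local loss bound). *For every device $i$,*

$$
L(w_i(t))-L^\star\le
\max\left\{\frac{R^2}{\eta t},\ \sqrt{\frac{2\rho K\Delta R^2}{\eta t}\Big(1+\frac{\eta\beta\tau}{4}\Big)}\right\}
+\rho\eta\delta_i s . \tag{4}
$$

*Proof.* For $0\le k\le K$, let $z_k=U^{t-k\tau}w(k)$. This is the model at time $t$ if training becomes centralized after aggregation $k$. Lemma 1 and the nonexpansiveness of $U$ give

$$
\|w_i(t)-z_K\|\le\eta\delta_i s,\qquad \|z_{k+1}-z_k\|\le\Delta\quad(0\le k<K).
$$

Since $L$ is $\rho$-Lipschitz, it suffices to bound $\theta=L(z_K)-L^\star$ by the maximum in (4).

Suppose that $\theta>R^2/(\eta t)$, as otherwise we are done. Then $\ell=R^2/(\eta\theta)$ lies in $(0,t)$. The numbers $t-k\tau$ descend from $t$ to $s<\tau$ in steps of $\tau$, so we can choose $k$ such that $m=t-k\tau$ satisfies

$$
\ell\le m<\ell+\tau .
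$$

Put $q=\rho K\Delta/t$. Since $K\tau\le t$, we have $K-k\le Km/t$. Applying (P3) to $z_k$ gives

$$
\theta\le L(z_k)-L^\star+\rho(K-k)\Delta
\le\frac{R^2}{2\eta m}+qm
=\frac{\ell\theta}{2m}+qm
\le\frac{\ell\theta}{m+\ell}+qm .
$$

Rearranging yields $\theta\le q(m+\ell)\le q(2\ell+\tau)$. Multiplying by $\theta$, we obtain

$$
\theta^2\le q\Big(\frac{2R^2}{\eta}+\tau\theta\Big). \tag{5}
$$

Finally, $U$ is nonexpansive and fixes $w^\star$, so $\|z_K-w^\star\|\le R$. Thus $\theta\le\beta R^2/2$ by (P2). Substituting this on the right of (5) gives $\theta^2\le\frac{2qR^2}{\eta}\big(1+\frac{\eta\beta\tau}{4}\big)$, as required. ∎

The first entry of the maximum in (4) is the centralized rate, and the second is the price of averaging infrequently. The final term accounts for the steps taken since the last synchronization.

### C. Recovering the Original Bound

*Proof of Theorem 1.* Let $b=\eta\beta$, so that $R^2/(\eta t)=(1-b/2)A$. For $\tau\ge2$, keeping the quadratic and cubic terms in the binomial expansion of $h(\tau)$ gives

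$$
h(\tau)\ge2\Delta\Big(1+\frac{b(\tau-2)}{3}\Big)
\ge2\Delta\Big(1+\frac{b(\tau-2)}{4}\Big)
\ge2\Delta\Big(1-\frac b2\Big)\Big(1+\frac{b\tau}{4}\Big).
$$

For $\tau=1$, all these expressions vanish. The maximum in (4) is therefore at most

$$
\max\Big\{A,\ \sqrt{A\rho Kh(\tau)}\Big\}\le\epsilon_0 .
$$

Bernoulli's inequality gives $\eta\delta_i s\le g_i(s)$, and (1) follows. ∎

The same argument has two further consequences.

**Changing datasets.** Offloading may change the local losses at each step and the weights in each period. The proofs still apply if, at each step, the losses satisfy the hypotheses of Section III-A and average to $L$ under that period's weights, with $\sum_i p_i\delta_i\le\delta$.

**The last aggregate.** Theorem 2 of [2] bounds the gap of the *best* aggregate by $\epsilon_0+\rho h(\tau)$ at $t=K\tau$, where $R$ need only bound $\|w(k)-w^\star\|$ for $k<K$. In that case our chosen $k$ is less than $K$, so the derivation of (5) remains valid. Hence either $\theta\le R^2/(\eta t)$ or $\theta\le R\sqrt{2q/\eta}+q\tau$. Since $q\tau=\rho\Delta\le\rho h(\tau)/2$, the bound of [2] holds for the *last* aggregate too.

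### D. Value of Offloading

The savings formula of [1, Theorem 5] is independent of the preceding results. It is derived there from a double integral, which linearity of expectation avoids.

**Theorem 3** (Savings from offloading [1]). *Let a fraction $N(k)$ of the devices have $k$ neighbors. Suppose that processing costs are constant in time, independent, and uniform on $[0,C]$. Suppose also that links are free, capacities do not bind, and no data is discarded. The expected saving per datapoint, averaged over devices, is*

$$
\sum_k N(k)\left(\frac C2-\frac{C(-1)^k}{k+2}-\sum_{l=0}^{k-1}\binom kl\frac{C(-1)^l(k+3)}{(l+2)(l+3)}\right)
=\sum_kN(k)\Big(\frac C2-\frac C{k+2}\Big).
$$

*Proof.* A device with $k$ neighbors replaces its own cost, of mean $C/2$, by the least of $k+1$ independent costs. That minimum has mean $\int_0^C(1-y/C)^{k+1}dy=C/(k+2)$, which gives the right side. The two sides agree because

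$$
\sum_{l=0}^k\binom kl\frac{(-1)^l}{(l+2)(l+3)}=\int_0^1x(1-x)\,(1-x)^k\,dx=\frac1{(k+2)(k+3)} .
$$

Multiply this identity by $C(k+3)$ and separate the term $l=k$. ∎

## V. Evaluation on a Two-Device Example

**Setup.** Let $\phi(w)=w^2/2$ for $|w|\le1$ and $\phi(w)=|w|-\frac12$ otherwise. Take equal weights, $\tau=2$, and

$$
L_1(w)=100\,(\phi(w)-w),\qquad L_2(w)=100\,w .
$$

Then $L=50\phi$ and $w^\star=0$. The hypotheses hold with $\beta=100$, $\eta=1/100$, $\rho=200$, and $\delta_1=\delta_2=150$, so $h(2)=3/2$.

We have $U_2w=w-1$ everywhere, while $U_1w=1$ and $Uw=w/2$ for $|w|\le1$. Thus $w(k+1)=(w(k)-1)/2$ whenever $|w(k)|\le1$.

**The factor $\rho$.** Start at $w(0)=-1$. Every aggregate equals $-1$, so $\omega=1$. At $t=100$ we have $K=50$ and $s=0$, with the following values.

| Quantity | Value |
|---|---|
| Bound printed in [1], without $\rho$ | $1+\sqrt{151}\approx13.3$ |
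| True gap $L(w_i(t))-L^\star$ | $25$ |
| Theorem 2 | $150$ |
| Theorem 1 | $1+\sqrt{30001}\approx174.2$ |

The printed bound is below the true gap, so $\rho$ cannot be omitted from (2).

**Monotonicity.** Start instead at $w(0)=r\in(0,1/3)$. The centralized runs of the first two periods end at $U^2w(0)=r/4$ and $U^2w(1)=(r-1)/8$. The second point has the larger loss, contrary to the assumption made in [1, Appendix A].

**The range of $k$ in $\omega$.** With the same start, the gap at $t=2$ tends to $25/4$ as $r\to0$. If $\omega$ were computed from $w(0)$ alone, the right side of (1) would tend to zero. The minimum defining $\omega$ must therefore include the latest aggregate, as it does in Section III-A.

## VI. Conclusion and Future Work

The local loss bound for network-aware learning follows from the classical rate of gradient descent, applied once over a suitable final window. This argument removes the reciprocal estimates, the threshold equation, and the monotonicity assumption of the earlier proof, and it gives polynomial dependence on the aggregation period.

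Two extensions remain. One is to allow sampled or discarded data, for which the local losses average to $L$ only approximately. The other is to replace $R$, which depends on the trajectory as it does in [1] and [2], by the initial distance to the optimum.

## References

[1] S. Wang, Y. Ruan, Y. Tu, S. Wagle, C. G. Brinton, and C. Joe-Wong, "Network-aware optimization of distributed learning for fog computing," arXiv:2004.08488, 2020.

[2] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, 2019; arXiv:1804.05271.

[3] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[4] A. Khaled, K. Mishchenko, and P. Richtárik, "First analysis of local GD on heterogeneous data," arXiv:1909.04715, 2019.

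[5] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," arXiv:2006.04735, 2020.

[6] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[7] F. Lucchetti and M. Völp, "CovFedAvg: Local low-loss curves and federated model selection," arXiv:2610.39902, 2026.

[8] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[9] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, and P. Richtárik, "From local SGD to local fixed-point methods for federated learning," arXiv:2004.01442, 2020.

[10] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed. Springer, 1993.

[11] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

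[12] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," *NeurIPS*, 2022.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[15] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

## Appendix

These are the standard proofs. They start from the inequalities

$$
0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\beta2\|y-x\|^2, \tag{6}
$$

valid for every convex $\beta$-smooth $f$. The lower bound is convexity, and the upper bound follows by integrating $\nabla f$ along the segment from $x$ to $y$.

### A. Proof of (P1)

Let $f=L_i$ and $u=\nabla f(y)-\nabla f(x)$. Use (6) to bound $f(y-u/\beta)$ from below by expanding at $x$, and from above by expanding at $y$. This gives

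$$
f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac{\|u\|^2}{2\beta}.
$$

Adding the same inequality with $x$ and $y$ exchanged yields $\langle u,y-x\rangle\ge\|u\|^2/\beta$. This is equivalent to $\|y-x-\frac2\beta u\|^2\le\|y-x\|^2$. ∎

### B. Proof of (P2)

Apply (6) to $L$, expanding at $w^\star$, where the gradient vanishes. ∎

### C. Proof of (P3)

Let $u=\nabla L(x)$. By (6) and $\eta\le1/\beta$,

$$
L(Ux)\le L(x)-\frac\eta2\|u\|^2
\le L^\star+\langle u,x-w^\star\rangle-\frac\eta2\|u\|^2
=L^\star+\frac{\|x-w^\star\|^2-\|Ux-w^\star\|^2}{2\eta}.
$$

Summing along the trajectory gives $\sum_{j=1}^m\big(L(U^jx)-L^\star\big)\le\|x-w^\star\|^2/(2\eta)$. By the first inequality above, the last summand is the smallest. ∎
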